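# Free Compression for Muon and Friends

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for compressed Muon-type optimizers multiply the optimization term by the compression factor, so shorter messages are paid for with more rounds. We show that this price can be avoided in every norm. We introduce *balanced compressors*, which return a gradient estimate together with a descent direction that pays for the noise in the estimate. With messages of $O(d\log d/\omega)$ numbers in each direction, the resulting method has error $O(LR^2/K+\omega^2LR^2/K^2)$ on smooth star-convex problems. Compression by a factor of about $\sqrt K$ therefore leaves Muon's rate unchanged, for any number of workers and arbitrary heterogeneity. For convex problems in the spectral norm, on matrices with $d$ entries and smaller side $r$, we determine the trade-off up to logarithms. With $b$ linear measurements per round and $T=LR^2/\varepsilon\le r^3$, the optimal number of rounds is
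$$\widetilde\Theta\big(\min\{T,\sqrt{rT}\}+d\sqrt T/b\big).$$
In particular, every method that transmits each gradient in full needs polynomially more communication. For nonconvex objectives with a Lipschitz Hessian, compression again affects only a lower-order term.

## 1 Introduction

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) update a model through a linear minimization oracle (LMO) over a non-Euclidean norm ball. In distributed training they are applied to
$$\min_{X\in\mathcal S}\Big\{f(X):=\frac1n\sum_{j=1}^nf_j(X)\Big\},$$
where $\mathcal S$ has dimension $d$ and worker $j$ holds $f_j$. Without compression, each step moves $d$ numbers in each direction.

### 1.1 The Price of Compression

Gruntkowska et al. (2025) asked whether Muon can be distributed efficiently while keeping its benefits. Their method, EF21-Muon, is the first compressed one in this family with a convergence proof. With contraction parameters $\alpha_D$ and $\alpha_P$ for the two directions, its iteration bound is the uncompressed one multiplied by $1/(\alpha_D\alpha_P)$. For standard compressors, $\alpha$ is roughly the fraction of the message that is kept. The guaranteed total traffic is thus no smaller than without compression, although their experiments show uplink savings of up to $7\times$.

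### 1.2 Slack Without Acceleration

In Euclidean space, one can accelerate gradient descent and spend the saved rounds on compression. That route is closed to Muon. For large matrices in the spectral norm, the rate $LR^2/K$ cannot be improved beyond logarithms, even with exact gradients (Guzmán and Nemirovski, 2015). This leads to the question:

> *Can Muon send much shorter messages without taking more rounds, and how much shorter?*

It can. Informally, the part of the gradient that forces many rounds has low rank and is cheap to send. The expensive remainder behaves as in Euclidean space, where its compression noise can be absorbed. Our **contributions** make this precise in every norm.

1. **Balanced compressors.** We replace contraction by a condition that compares a compressor's noise with the descent it reveals. Such compressors exist for every norm (Theorem 3). For the spectral norm, low-rank compression with a random rank suffices (Theorem 4).

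2. **Free compression.** Compression adds a lower-order term to the rate instead of multiplying it (Theorems 5–7). No similarity between workers is assumed, and the bounds contain no norm-equivalence constants.

3. **The optimal trade-off for Muon.** Among protocols with linear messages, compression is free up to the factor $\sqrt{\min\{T,r\}}$ and no further, up to logarithms (Theorem 8). The same factor separates our total communication from that of every method that sends each gradient in full.

**Table 1.** Error after $K$ iterations with messages of $O(d\log d/\omega)$ numbers. The last row bounds the dual norm of the gradient. The other rows bound the function gap.

| Setting | Uncompressed rate | Added by compression | Result |
|---|---|---|---|
| Any norm, star-convex | $LR^2/K$ | $\omega^2LR^2/K^2$ | Theorem 5 |
| Spectral norm, convex | $LR^2\min\{1/K,\ r/K^2\}$ | $\omega^2LR^2/K^2$ | Theorems 5, 6, 8 |
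| $\ell_q$ or Schatten-$q$, $q\ge2$, convex | $LR^2/K^{1+2/q}$ | $\omega^2LR^2/K^2$ | Theorem 6 |
| Any norm, $H$-Lipschitz Hessian | $\sqrt{L\Delta/K}$ | $\omega^4H\Delta/(LK)$ | Theorem 7 |

### 1.3 Outline

Section 2 fixes the model. Section 3 presents the compressors and the algorithm, and Section 4 states the upper and lower bounds. Appendix A discusses earlier work and the origin of our tools. Appendices B–D contain the proofs, and Appendix E lists the results that we quote.

## 2 Background

The space $\mathcal S$ has an inner product with Euclidean norm $\|\cdot\|_2$, and an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. In the *spectral case*, $\mathcal S=\mathbb R^{m_1\times m_2}$, $\|\cdot\|$ is the spectral norm, $d=m_1m_2$ and $r=\min\{m_1,m_2\}$. The letters $c,C$ denote positive absolute constants whose values may change.

**Communication.** All nodes share a random seed. In an *all-reduce*, every worker applies the same linear map to its gradient, and the server returns the average of the results. The two directions cost the same, and every node learns a linear image of the average gradient. Our methods communicate only in this way.

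**Soft LMOs.** Muon steps along $\mathrm{LMO}(M)\in\arg\min_{\|Z\|\le1}\langle M,Z\rangle$, which is a negative subgradient of $\|\cdot\|_\star$ at $M$. We use a smoothed version.

**Definition 1 (Smoothing).** A *smoothing* is an even, convex, differentiable function $\Phi$ with $\|M\|_\star\le\Phi(M)\le\|M\|_\star+1$ for all $M$. We write $\Phi_\eta(M):=\eta\Phi(M/\eta)$.

These conditions imply that $\|\nabla\Phi\|\le1$ and that $\Phi$ is minimal at $0$. Two examples will be used.

*Clipping.* In the spectral case, let
$$\Phi(M)=\frac12+\max_{\|Z\|\le1}\Big\{\langle M,Z\rangle-\frac{\|Z\|_2^2}{2r}\Big\}.\tag{1}$$
Then $\nabla\Phi(M)$ is obtained from $M$ by replacing each singular value $\sigma$ with $\min\{r\sigma,1\}$.

*Perturbation.* Let $\Gamma$ be a standard Gaussian vector in $\mathcal S$, and put $\ell:=\mathbb E\|\Gamma\|$ and $\ell_\star:=\mathbb E\|\Gamma\|_\star$. For any even convex $\Phi_0$ with $\|M\|_\star\le\Phi_0(M)\le\|M\|_\star+\frac12$, let
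$$\Phi(M)=\mathbb E\,\Phi_0\big(M+\Gamma/(2\ell_\star)\big).\tag{2}$$
For $\Phi_0=\|\cdot\|_\star$, the direction $-\nabla\Phi(M)$ is the expected LMO of a perturbed $M$.

**Coordinates.** Our assumptions and guarantees are invariant under a linear change of variables. By Fact 1 we may therefore assume, for every norm, that
$$\ell\ell_\star\le Cd\log(2d).$$
In the spectral case no change is needed, since $\ell\le\sqrt{m_1}+\sqrt{m_2}$ and $\ell_\star\le\sqrt{rd}$ give $\ell\ell_\star\le2d$.

## 3 Compression That Pays for Itself

**Definition 2 (Balanced compressor).** Let $\omega\ge1$ and $\delta\ge0$. A randomized map $\mathcal C:G\mapsto(V,D)\in\mathcal S^2$ is *$(\omega,\delta)$-balanced* for a smoothing $\Phi$ if, for every $G$, there are random $\zeta\in\mathcal S$ and $\nu\ge0$ such that

- **(B1)** $\mathbb E\zeta=0$ and $\mathbb E\|V-G-\zeta\|_\star\le\delta$;
- **(B2)** $\|D\|\le\nu$ and $\langle G,D\rangle\ge\nu(\nu-\delta)$;
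- **(B3)** $\mathbb E\,\Phi(M+a\zeta)\le\Phi(M)+\omega^2a^2(\mathbb E\nu^2+\delta^2)$ for all $M\in\mathcal S$ and $a\in\mathbb R$.

The tolerance $\delta$ accounts for rounding. When $\delta=0$, the estimate $V$ is unbiased, and a step along $-D$ decreases an $L$-smooth function by order $\nu^2/L$. Condition (B3) bounds the effect of the noise by this decrease.

**A compressor for every norm.** Draw independent maps $S,S':\mathcal S\to\mathbb R^b$ with standard Gaussian entries. By all-reduce, obtain vectors $y$ and $y'$ that agree with $SG$ and $S'G$ entrywise up to
$$\delta\min\{1/\ell_\star,\ \ell/\sqrt b\}.\tag{3}$$
The rounding errors may be arbitrary, provided that $S'$ is independent of $(S,y)$. Using a fixed tie-breaking rule, let $U$ and $u$ solve the dual pair
$$\nu:=\min_{U}\Big\{\|U\|_\star+\frac{\|y-SU\|_2}{\ell}\Big\}=\max_u\Big\{\langle y,u\rangle:\ \|S^\top u\|\le1,\ \|u\|_2\le\frac1\ell\Big\}.\tag{4}$$
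Return
$$V=U+\frac1bS'^\top(y'-S'U),\qquad D=\nu\,S^\top u.$$

**Theorem 3.** *For every norm, this compressor sends $2b$ numbers in each direction. It is $(\omega,\delta)$-balanced for every smoothing of the form (2), with $\omega=\max\{1,C\ell\ell_\star/b\}$.*

The decoder (4) is what removes the norm-equivalence factor. In the spectral case with the smoothing (1), the plain estimate $S^\top SG/b$ of a rank-one $G$ would force $\omega^2\ge crd/b$, instead of $(d/b)^2$.

To count bits, round to a grid with mesh (3) and use a variable-length code for integers. If $G_j$ is the local gradient, then $\mathbb E|\langle G_j,\Gamma\rangle|\le\ell\|G_j\|_\star$. For $b\le d$, each number therefore takes $O(\log(2+d\max_j\|G_j\|_\star/\delta))$ bits in expectation. Heterogeneity enters only through this logarithm.

**A cheap compressor for Muon.** In the spectral case, fix an even base rank $4\le r_0<r$ and let $J=\lceil\log_2(r/r_0)\rceil$. Draw a Gaussian matrix $\Omega$. For $0\le l<J$, let $\Pi_l$ project onto the span of the first $2^lr_0$ columns of $G\Omega$, and let $\Pi_J=\mathrm{Id}$. Independently draw a level $I\in\{0,\dots,J\}$ with $\mathbb P(I\ge l)=2^{-l}$. Return
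$$V=\Pi_0G+\sum_{l=1}^{I}2^l(\Pi_l-\Pi_{l-1})G,\qquad D=-\mathbf 1_{\{I=J\}}\|G\|_\star\mathrm{LMO}(G).$$
If $I<J$, this takes the two all-reduces of a PowerSGD step of rank $2^Ir_0$: one for the columns of $G\Omega$, and one for the coefficients of $G$ in their span. If $I=J$, the matrix is sent in full.

**Theorem 4.** *This compressor is $(\omega,0)$-balanced for the smoothing (1), with $\omega=5r/r_0$. It sends $O(d\log\omega/\omega)$ numbers in each direction in expectation.*

**The algorithm.** Every node runs the following recursion, so all nodes hold the same state.

> **Algorithm 1: Sketch-Muon**
>
> **Parameters:** momentum $\beta_k$, radii $t_k$, weight decay $\mu_k$, smoothing levels $\eta_k$, and $\gamma=1/(18L)$. Start from $X^0=M^0=Z^0=0$.
>
> For $k=0,\dots,K-1$:
> 1. Set $Y^k=X^k$. *With extrapolation*, set $Y^k=(1-\mu_k)X^k-t_kZ^k$ instead.
> 2. Each worker computes a gradient at $Y^k$. Let $G^k$ be their average.
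> 3. Obtain $(V^k,D^k)=\mathcal C(G^k)$ by all-reduce, with fresh randomness.
> 4. $M^{k+1}=(1-\beta_k)M^k+\beta_kV^k$.
> 5. $Z^{k+1}=\nabla\Phi(M^{k+1}/\eta_k)$.
> 6. $X^{k+1}=(1-\mu_k)X^k-t_kZ^{k+1}-\gamma D^k$.

The choice $X^0=0$ only fixes the origin. Without the last term in step 6, this is Muon with momentum, weight decay and a soft LMO.

- **Role of momentum.** The noise in $V^k$ is averaged before the nonlinearity acts on it.
- **Role of smoothing.** Centered noise raises $\Phi$ only at second order.
- **Role of the correction.** The step $-\gamma D^k$ lowers $f$ by enough to cancel that rise. It needs no extra communication.

Without extrapolation, $Z^{k+1}$ may be replaced by an unbiased sample in the unit ball, such as one perturbed LMO with its sign reversed. The proofs then use only its norm and conditional mean.

## 4 Convergence Results

The assumptions concern only the average $f$.

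**Assumption 1.** For all $X,Y$, we have $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$. Moreover, $f^\star:=\inf f>-\infty$.

**Assumption 2.** The compressor is $(\omega,\delta)$-balanced for $\Phi$. Conditionally on the past, $\mathbb E\|G^k-\nabla f(Y^k)\|_\star^2\le\delta^2$.

Suppose that the stochastic gradients are unbiased with Euclidean variance $\sigma^2$, and that $\|\cdot\|_\star\le\bar\rho\|\cdot\|_2$. Then independent local batches of size $\lceil\bar\rho^2\sigma^2/(n\delta^2)\rceil$ give the required accuracy.

### 4.1 Star-Convex and Convex Settings

**Assumption 3.** There is a minimizer $X^\star$ with $\|X^\star\|\le R$ such that $f^\star\ge f(X)+\langle\nabla f(X),X^\star-X\rangle$ for all $X$.

In this subsection we use
$$\beta_k=\mu_k=\frac2{k+2},\qquad t_k=R\beta_k,\qquad\eta_k=\frac{2\eta}{(k+1)(k+2)}.\tag{5}$$

**Theorem 5.** *Let Assumptions 1–3 hold. Run Algorithm 1 without extrapolation, with (5) and $\eta=576\,\omega^2LR$. Then*
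$$\mathbb Ef(X^K)-f^\star\le\frac{32LR^2}{K}+\frac{1152\,\omega^2LR^2}{K^2}+6R\delta+\frac{K\delta^2}{4L}.$$

Put $T=LR^2/\varepsilon$. With $\omega=\sqrt T$ and $\delta=\varepsilon/R$, the error is $O(\varepsilon)$ after $\lceil T\rceil$ iterations. This is the iteration count of uncompressed Muon with weight decay (Kovalev, 2025). By Theorem 3, each message has only $O(1+d\log(2d)/\sqrt T)$ numbers, and the logarithm is absent in the spectral case.

Some norms allow a faster uncompressed rate. The cost of compression remains additive. Let $B_\eta(P,P'):=\Phi_\eta(P)-\Phi_\eta(P')-\langle\nabla\Phi_\eta(P'),P-P'\rangle$.

**Theorem 6.** *Let Assumptions 1–3 hold with $f$ convex. Suppose that for some $q\ge2$ and $\Lambda>0$,*
$$B_1(P,P')\ge\frac1\Lambda\|\nabla\Phi(P)-\nabla\Phi(P')\|^q\quad\text{for all }P,P'.\tag{6}$$
*Run Algorithm 1 with extrapolation, with (5) and $\eta=576\,\omega^2LR+2LR\Lambda^{2/q}K^{1-2/q}$. Then*
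$$\mathbb Ef(X^K)-f^\star\le\frac{8\Lambda^{2/q}LR^2}{K^{1+2/q}}+\frac{1152\,\omega^2LR^2}{K^2}+6R\delta+\frac{K\delta^2}{4L}.$$

In the spectral case, both compressors admit $q=2$ and $\Lambda=2r$. For the $\ell_q$ and Schatten-$q$ norms, the Gaussian compressor admits $\Lambda=2^q$ (Appendix B.3). The first term is then the classical rate for these norms (Guzmán and Nemirovski, 2015).

### 4.2 Nonconvex Setting

**Assumption 4.** The function $f$ is twice differentiable, and $\|(\nabla^2f(X)-\nabla^2f(Y))W\|_\star\le H\|X-Y\|\|W\|$ for all $X,Y,W$.

**Theorem 7.** *Let $\Delta\ge f(X^0)-f^\star$ be positive, let $K\ge576\,\omega^2$ be even, and put $\varepsilon=\sqrt{L\Delta/K}$. Let Assumptions 1, 2 and 4 hold with $\delta\le\varepsilon$. Run Algorithm 1 without extrapolation, with*
$$\mu_k=0,\qquad t_k=\varepsilon/L,\qquad\eta_k=\varepsilon,\qquad\beta_k=\beta:=1/(288\,\omega^2).$$
*Draw $\tau$ uniformly from $\{K/2,\dots,K-1\}$. Let $\widehat X$ be the average of the points $X^i$, $i<\tau$, with weights proportional to $(1-\beta)^{\tau-1-i}$. Then*
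$$\mathbb E\|\nabla f(\widehat X)\|_\star\le56\sqrt{\frac{L\Delta}K}+C\,\frac{\omega^4H\Delta}{LK}.$$

The leading term is the uncompressed rate. For small $\varepsilon$, it dominates until $\omega$ is of order $(L^2/(H\varepsilon))^{1/4}$. With the batches above, the noise-dependent part of the sample count is $O(L\Delta\bar\rho^2\sigma^2/\varepsilon^4)$, as for uncompressed Muon (Kovalev, 2025). By comparison, the deterministic EF21-Muon bound with $\alpha_D=\alpha_P=1/\omega$ has an extra factor $\omega$ in the leading term, though it does not need Assumption 4.

### 4.3 Optimality

A *$b$-sketch protocol* is any randomized method of the following form. In each round it chooses a point $X$, directions $W_1,\dots,W_b$ and a positive tolerance. It then receives each $\langle\nabla f(X),W_i\rangle$ up to that tolerance. All choices may depend arbitrarily on earlier answers. This models finite-precision all-reduce with adaptive linear maps, and $b=d$ means no compression.

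Let $\mathcal F$ be the class of convex functions that satisfy Assumption 1 in the spectral case and have a minimizer of norm at most $R$. Let $K^\star(b)$ be the least number of rounds in which a $b$-sketch protocol reaches expected error $\varepsilon$ on all of $\mathcal F$.

**Theorem 8.** *If $C\le T=LR^2/\varepsilon\le r^3$ and $1\le b\le d$, then*
$$\frac{c}{\log^2(2r)}\Big(\min\{T,\sqrt{rT}\}+\frac{d\sqrt T}b\Big)\le K^\star(b)\le C\Big(\min\{T,\sqrt{rT}\}+\frac{d\sqrt T}b\Big).$$
*The first term of the lower bound holds even for methods that receive the exact value and full gradient at one point per round.*

A method that transmits each gradient in full therefore sends $\widetilde\Omega(d\min\{T,\sqrt{rT}\})$ numbers. Sketch-Muon sends $O(d\sqrt T)$ numbers in a nearly optimal number of rounds. For square matrices and $T=r$, the saving is $d^{1/4}$ up to logarithms. The separation is a non-Euclidean effect, since in Euclidean space the uncompressed accelerated method already sends only $O(d\sqrt T)$ numbers.

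The first term of the lower bound is proved directly. The second follows by reduction from a Euclidean theorem of Dorn et al. (2026).

### 4.4 Limitations

The results are theoretical, and the constants are not optimized. The Gaussian compressor uses dense sketches and solves a convex program. The low-rank compressor avoids both, but is analyzed for a single matrix. The term $d\sqrt T/b$ is shown to be necessary only for linear messages, and neither lower bound covers local steps. We do not claim that Theorem 7 is optimal, and we do not treat constraints or $(L^0,L^1)$-smoothness.

# Appendix

## A Related Work

### A.1 Compression

Compression is known to be inexpensive in three situations.

- *Gradient noise dominates.* Error feedback then keeps the noise term unchanged (Stich et al., 2018; Gruntkowska et al., 2025). The optimization term is still multiplied by the compression factor.
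- *Many workers average out independent errors* (Gorbunov et al., 2021). Qian et al. (2026) bring this mechanism to Gluon, with bounds that involve norm-equivalence constants.
- *The Hessian has a rapidly decaying spectrum.* CORE (Yue et al., 2023) exploits this with shared Gaussian sketches in Euclidean geometry.

Theorem 5 assumes none of these. Bystrov et al. (2026) combine spectral methods with compression and local steps. In Euclidean space, He et al. (2023) identify $\omega\sqrt T$ as the optimization term for worst-case compressors.

### A.2 Origin of the Tools

Paying for a dual step with the progress of a gradient step is the idea behind linear coupling (Allen-Zhu and Orecchia, 2017). It also drives accelerated random search (Nesterov and Spokoiny, 2017) and continuized acceleration (Even et al., 2021).

The Gaussian smoothing (2) comes from the analysis of perturbed leaders (Abernethy et al., 2014). Conditional gradient methods with averaged gradients appear in Lan (2013). Energies of the form $f+\Phi(M)$ appear in Chen et al. (2024). Averaging iterates under a Lipschitz Hessian follows Li and Lin (2023).

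The program (4) is a square-root Lasso (Belloni et al., 2011), and $V$ is debiased in the spirit of Javanmard and Montanari (2014). The new step is Lemma 2, which charges the decoding error to the value of the dual program. The low-rank compressor combines PowerSGD (Vogels et al., 2019) with random truncation (Rhee and Glynn, 2015). It attains a variance bound of the kind known for ATOMO (Wang et al., 2018).

### A.3 Lower Bounds

Lemma 4 uses the local smoothing of Guzmán and Nemirovski (2015), who treat deterministic methods for $K\le r$. Its guessing argument is related to Braun et al. (2017). Diakonikolas and Guzmán (2020) treat randomized methods in sufficiently high dimension. Lai et al. (2026) treat nonsmooth problems in the spectral norm.

## B Balanced Compressors

### B.1 Every Norm

Fix $x\ne0$ and let $z=Sx/\|x\|_2$, a standard Gaussian vector in $\mathbb R^b$. The restriction of $S$ to $x^\perp$ is independent of $z$. Hence
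$$S^\top z=\|z\|_2^2\frac{x}{\|x\|_2}+\|z\|_2\,\Gamma_\perp,\tag{7}$$
where $\Gamma_\perp$ is standard Gaussian on $x^\perp$ and independent of $z$. By Jensen's inequality, replacing $\Gamma_\perp$ with $\Gamma$ can only increase the expectation of a convex function.

**Lemma 1.** *There is a random variable $\Upsilon=\Upsilon(S)$ with $\mathbb E\Upsilon^4\le C$ such that*
$$\sqrt b\,\|v\|_2\le\Upsilon\max\{\|Sv\|_2,\ \ell\|v\|_\star\}\quad\text{for all }v\in\mathcal S.$$

*Proof.* Let $\mathcal T=\{v:\|v\|_2=1,\ \ell\|v\|_\star\le\sqrt b/8\}$. If $\mathcal T$ is empty, take $\Upsilon=8$. Otherwise, $\mathbb E\sup_{v\in\mathcal T}\langle v,\Gamma\rangle\le\sqrt b/8$. Since $\sqrt{2/\pi}>3/4$, Fact 2 with $t=\sqrt b/2$ shows that $\min_{\mathcal T}\|Sv\|_2\ge\sqrt b/8$ with probability at least $1-e^{-b/8}$. On this event, take $\Upsilon=8$.

On its complement, take $\Upsilon=2\sqrt b$. This is valid because $\|v\|_2=\sqrt{\pi/2}\,\mathbb E|\langle v,\Gamma\rangle|\le2\ell\|v\|_\star$. Finally, $\mathbb E\Upsilon^4\le8^4+16b^2e^{-b/8}\le C$. ∎

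**Lemma 2.** *The solution of (4) satisfies $b\,\mathbb E\|G-U\|_2^2\le C\ell^2(\mathbb E\nu^2+\delta^2)$.*

*Proof.* We compare both sides with the deterministic quantity
$$\kappa:=\min_W\Big\{\|W\|_\star+\frac{\sqrt b}\ell\|G-W\|_2\Big\}=\max\Big\{\langle G,x\rangle:\ \|x\|\le1,\ \|x\|_2\le\frac{\sqrt b}\ell\Big\}.$$
Here and in (4), the equality is convex duality. By (3), we have $\|y-SG\|_2\le\ell\delta$.

**Step I: Bounding the error by $\kappa$.** Let $U_0$ attain the minimum defining $\kappa$, and put $\theta=\|S(G-U_0)\|_2/\ell$. Then
$$\mathbb E\theta^4=(b^2+2b)\|G-U_0\|_2^4/\ell^4\le3\kappa^4.$$
The primal objective in (4) is at most $\kappa+\theta+\delta$ at $U_0$, and therefore also at $U$. By the triangle inequality, $v=U-U_0$ satisfies
$$\|v\|_\star+\|Sv\|_2/\ell\le2(\kappa+\theta+\delta).$$
Lemma 1 now gives $\sqrt b\,\|G-U\|_2\le\ell\kappa+2\Upsilon\ell(\kappa+\theta+\delta)$. By the Cauchy–Schwarz inequality,
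$$b\,\mathbb E\|G-U\|_2^2\le C\ell^2(\kappa^2+\delta^2).$$

**Step II: Bounding $\kappa$ by $\nu$.** Assume $\kappa>0$, and let $x$ attain the maximum defining $\kappa$. With $z$ as in (7), put $u_0=\|x\|_2\,z/\|z\|_2^2$. Then
$$\|u_0\|_2=\frac{\|x\|_2}{\|z\|_2},\qquad S^\top u_0=x+\frac{\|x\|_2}{\|z\|_2}\Gamma_\perp.$$
By the Paley–Zygmund inequality, $\|z\|_2^2\ge b/4$ with probability at least $3/16$. By Markov's inequality and symmetry, the independent event
$$\{\|\Gamma_\perp\|\le2\ell,\ \langle G,\Gamma_\perp\rangle\ge0\}$$
has probability at least $1/4$.

When both events occur, $\|u_0\|_2\le2/\ell$, $\|S^\top u_0\|\le5$ and $\langle SG,u_0\rangle\ge\kappa$. Thus $u_0/5$ is feasible in (4), which gives $\nu\ge\kappa/5-\delta$. Hence $\frac3{64}(\kappa/5)^2\le\mathbb E(\nu+\delta)^2$. Together with Step I, this proves the lemma. ∎

*Proof of Theorem 3.* Condition (B2) holds because $\|S^\top u\|\le1$ and $\langle SG,u\rangle\ge\langle y,u\rangle-\delta=\nu-\delta$.

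Put $v=G-U$ and $\zeta=(S'^\top S'/b-\mathrm{Id})v$. Since $S'$ is independent of $v$, we have $\mathbb E\zeta=0$. Moreover,
$$V-G-\zeta=\tfrac1bS'^\top(y'-S'G).$$
Each row of $S'$ has expected dual norm $\ell_\star$, so (3) gives (B1).

For (B3), let $\lambda=1/(2\ell_\star)$. The function $\Phi_0$ is $1$-Lipschitz for $\|\cdot\|_\star$, so for every $\sigma$,
$$\mathbb E\,\Phi(M+\sigma\Gamma)=\mathbb E\,\Phi_0\big(M+\sqrt{\lambda^2+\sigma^2}\,\Gamma\big)\le\Phi(M)+\frac{\sigma^2\ell_\star}{2\lambda}=\Phi(M)+\ell_\star^2\sigma^2.\tag{8}$$
The function $\Phi$ is infinitely differentiable. Letting $\sigma\to0$ gives $\operatorname{tr}\nabla^2\Phi\le2\ell_\star^2$, and convexity then gives $\nabla^2\Phi\preceq2\ell_\star^2\,\mathrm{Id}$.

Condition on $v$, which we may assume is nonzero. By (7) applied to $S'$,
$$\zeta=(\chi-1)v+\sqrt{\chi/b}\,\|v\|_2\,\Gamma_\perp,$$
where $\chi=\|z\|_2^2/b$ has mean $1$ and variance $2/b$. Apply (8) conditionally on $\chi$, and then apply the Hessian bound:
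$$\mathbb E\,\Phi(M+a\zeta)\le\mathbb E\,\Phi\big(M+a(\chi-1)v\big)+\frac{\ell_\star^2a^2\|v\|_2^2}b\le\Phi(M)+\frac{3\ell_\star^2a^2\|v\|_2^2}b.$$
Averaging over $v$ and using Lemma 2 gives (B3) with $\omega^2=C(\ell\ell_\star/b)^2$. ∎

### B.2 The Spectral Norm

*Proof of Theorem 4.* Take $\nu=\mathbf 1_{\{I=J\}}\|G\|_\star$ and
$$\zeta=V-G=\sum_{l=1}^J\big(2^l\mathbf 1_{\{I\ge l\}}-1\big)(\Pi_l-\Pi_{l-1})G.$$
Conditions (B1) and (B2) are immediate. Since $2^J<2r/r_0$, we have $\mathbb E\nu^2\ge r_0\|G\|_\star^2/(2r)$.

The projections are nested, so the summands of $\zeta$ are orthogonal. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $G$. Fact 3 gives
$$\mathbb E\|\zeta\|_2^2\le\sum_{l=1}^J2^l\,\mathbb E\|(\mathrm{Id}-\Pi_{l-1})G\|_2^2\le3\sum_i\sigma_i^2\sum_{l\ge1:\,2^{l-2}r_0<i}2^l\le\frac{24}{r_0}\sum_ii\sigma_i^2\le\frac{24}{r_0}\|G\|_\star^2.$$
The last step uses $i\sigma_i\le\|G\|_\star$. The gradient of (1) is $r$-Lipschitz for $\|\cdot\|_2$. Therefore
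$$\mathbb E\,\Phi(M+a\zeta)-\Phi(M)\le\frac r2a^2\,\mathbb E\|\zeta\|_2^2\le24\Big(\frac r{r_0}\Big)^2a^2\,\mathbb E\nu^2,$$
which is (B3).

Level $l$ costs at most $(m_1+m_2)2^lr_0$ numbers. The expected cost is thus at most $(m_1+m_2)r_0(J/2+1)\le(10d/\omega)(J/2+1)$. ∎

### B.3 Smoothings That Satisfy (6)

Let $\Phi_0(P)=\frac12+\max_{\|Z\|\le1}h_P(Z)$, where $h_P(Z)=\langle P,Z\rangle-\psi(Z)$. Here $\psi$ is even and strictly convex, with values in $[0,\frac12]$ on the unit ball. If $Z$ and $Z'$ are the maximizers for $P$ and $P'$, then they are the gradients of $\Phi_0$ at these points. The Bregman divergence in (6) equals $h_P(Z)-h_P(Z')$.

- For $\psi=\|Z\|_2^2/(2r)$, strong convexity bounds it below by $\|Z-Z'\|_2^2/(2r)\ge\|Z-Z'\|^2/(2r)$.
- For the $\ell_q$ or Schatten-$q$ norm, take $\psi=\|Z\|^q/2$. The Clarkson–McCarthy inequality states that $\|\frac{Z+Z'}2\|^q+\|\frac{Z-Z'}2\|^q\le\frac12(\|Z\|^q+\|Z'\|^q)$. Together with $h_P(Z)\ge h_P(\frac{Z+Z'}2)$, it gives the lower bound $2^{-q}\|Z-Z'\|^q$.

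By Jensen's inequality, (6) passes from $\Phi_0$ to its Gaussian average (2).

## C Convergence Analysis

Write $g^k=\nabla f(Y^k)$. Let $\zeta^k$ and $\nu_k$ be the variables of Definition 2 at iteration $k$. By Assumption 2,
$$\mathbb E\|V^k-g^k-\zeta^k\|_\star\le2\delta.\tag{9}$$

### C.1 Descent Lemma

**Lemma 3.** *Let Assumption 2 hold. Condition on the past at iteration $k$, and drop the index. Then*
$$\mathbb E\langle g,D\rangle\ge\tfrac34\mathbb E\nu^2-4\delta^2.\tag{10}$$
*Moreover, for any $P\in\mathcal S$ and $a,\eta>0$, the point $P'=P+aV$ satisfies*
$$\mathbb E\big[\Phi_\eta(P')-a\langle g,\nabla\Phi_\eta(P')\rangle+B_\eta(P,P')\big]\le\Phi_\eta(P)+\frac{4\omega^2a^2}\eta(\mathbb E\nu^2+\delta^2)+4a\delta.\tag{11}$$

*Proof.* By (B2),
$$\langle g,D\rangle\ge\nu^2-\nu(\delta+\|G-g\|_\star)\ge\tfrac34\nu^2-(\delta+\|G-g\|_\star)^2.$$
Taking expectations gives (10).

Let $Z=\nabla\Phi_\eta(P')$. The bracket in (11) equals $\Phi_\eta(P)+a\langle Z,V-g\rangle$. By (9), $\mathbb E\langle Z,V-g\rangle\le\mathbb E\langle Z,\zeta\rangle+2\delta$. Put $Q=P+aG$. Convexity and Lipschitz continuity give
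$$a\langle Z,\zeta\rangle\le\Phi_\eta(P'+a\zeta)-\Phi_\eta(P')\le\Phi_\eta(Q+2a\zeta)-\Phi_\eta(Q+a\zeta)+2a\|V-G-\zeta\|_\star.$$
Now condition also on $G$. Jensen's inequality gives $\mathbb E\,\Phi_\eta(Q+a\zeta)\ge\Phi_\eta(Q)$, and rescaling (B3) gives
$$\mathbb E\,\Phi_\eta(Q+2a\zeta)\le\Phi_\eta(Q)+\frac{4\omega^2a^2}\eta(\mathbb E\nu^2+\delta^2).$$
Using (B1) and averaging over $G$ proves (11). ∎

### C.2 Star-Convex and Convex Settings

*Proof of Theorems 5 and 6.* Put $a_k=k+1$ and $A_k=k(k+1)/2$. Then
$$A_{k+1}\beta_k=a_k,\quad A_{k+1}(1-\beta_k)=A_k,\quad A_{k+1}\beta_k^2\le2,\quad a_k^2\le2A_{k+1}.$$
The sums $P^k=A_kM^k$ satisfy $P^{k+1}=P^k+a_kV^k$ and $Z^k=\nabla\Phi_\eta(P^k)$. Write $F_k=f(X^k)-f^\star$.

**Step I: One iteration.** Let $Q_k=\|RZ^{k+1}+X^k\|^2$ without extrapolation, and $Q_k=R^2\|Z^{k+1}-Z^k\|^2$ with it. In both cases,
$$\|X^{k+1}-Y^k\|^2\le2\beta_k^2Q_k+2\gamma^2\nu_k^2.$$
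The linearization of $f$ at $Y^k$ is at most $f^\star$ at $X^\star$. It is at most $f(X^k)$ at $X^k$, because either $Y^k=X^k$ or $f$ is convex. Smoothness therefore gives
$$F_{k+1}\le(1-\beta_k)F_k-\beta_k\langle g^k,RZ^{k+1}+X^\star\rangle-\gamma\langle g^k,D^k\rangle+L\gamma^2\nu_k^2+L\beta_k^2Q_k.$$

**Step II: Summation.** Multiply by $A_{k+1}$ and take expectations. Apply (10), and apply (11) with $P=P^k$ and $a=a_k$. Since $\eta\ge576\,\omega^2LR$,
$$\frac{4R\omega^2a_k^2}\eta\le\frac\gamma4A_{k+1}.$$
The coefficient of $A_{k+1}\mathbb E\nu_k^2$ is thus at most $L\gamma^2-\gamma/2=-8L\gamma^2$. The coefficient of $A_{k+1}\delta^2$ is at most $17\gamma/4\le1/(4L)$.

The terms in $\Phi_\eta$ telescope to $R\Phi_\eta(0)-R\,\mathbb E\Phi_\eta(P^K)$. By (9) and $\mathbb E\zeta^k=0$,
$$-\sum_{k<K}a_k\mathbb E\langle g^k,X^\star\rangle\le-\mathbb E\langle P^K,X^\star\rangle+2R\delta A_K\le R\,\mathbb E\Phi_\eta(P^K)+2R\delta A_K.$$
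Using $\Phi_\eta(0)\le\eta$, we obtain
$$A_K\mathbb EF_K\le R\eta+A_K\Big(6R\delta+\frac{K\delta^2}{4L}\Big)+\sum_{k<K}\mathbb E\big[2LQ_k-RB_\eta(P^k,P^{k+1})-8L\gamma^2A_{k+1}\nu_k^2\big].\tag{12}$$

**Step III: Without extrapolation.** Let $W^0=0$ and $W^{k+1}=(1-\beta_k)W^k-\gamma D^k$. By induction, $\|X^k-W^k\|\le R$. Hence $Q_k\le8R^2+2\|W^k\|^2$.

Convexity of the squared norm gives $\|W^{k+1}\|^2\le(1-\beta_k)\|W^k\|^2+\gamma^2\nu_k^2/\beta_k$. Multiplying by $k+2$,
$$(k+2)\|W^{k+1}\|^2\le(k+1)\|W^k\|^2-\|W^k\|^2+2\gamma^2A_{k+1}\nu_k^2.$$
Summing gives $\sum_{k<K}\|W^k\|^2\le2\gamma^2\sum_{k<K}A_{k+1}\nu_k^2$. Since $B_\eta\ge0$, the sum in (12) is at most $16LR^2K$. Dividing by $A_K\ge K^2/2$ proves Theorem 5.

**Step IV: With extrapolation.** Put $w=\|Z^{k+1}-Z^k\|$. By (6) and the choice of $\eta$,
$$RB_\eta(P^k,P^{k+1})\ge\frac{R\eta w^q}\Lambda\ge2LR^2w^2\Big(\frac{Kw^q}\Lambda\Big)^{1-2/q}.$$
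If $w^q\ge\Lambda/K$, this is at least $2LQ_k$. Otherwise, $2LQ_k\le2LR^2(\Lambda/K)^{2/q}$. The sum in (12) is therefore at most $2LR^2\Lambda^{2/q}K^{1-2/q}$. Dividing by $A_K$ proves Theorem 6. ∎

### C.3 Nonconvex Setting

*Proof of Theorem 7.* Write $t=\varepsilon/L$, and write $\operatorname{avg}$ for the average over $0\le k<K$. Convexity gives
$$\Phi_\varepsilon((1-\beta)M)\le(1-\beta)\Phi_\varepsilon(M)+\beta\varepsilon.\tag{13}$$

**Step I: The momentum is small.** Let
$$\Psi^k=f(X^k)-f^\star+\frac t\beta\big(\Phi_\varepsilon(M^k)-\Phi_\varepsilon(0)\big)\ge0.$$
Smoothness and (10) give
$$\mathbb Ef(X^{k+1})\le\mathbb Ef(X^k)-t\,\mathbb E\langle g^k,Z^{k+1}\rangle+Lt^2-\frac\gamma2\mathbb E\nu_k^2+4\gamma\delta^2.$$
Add $t/\beta$ times (11), with $P=(1-\beta)M^k$, $a=\beta$ and $\eta=\varepsilon$. Using (13), $\delta\le\varepsilon$ and $4\omega^2\beta t/\varepsilon=\gamma/4$, we get
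$$\mathbb E\Psi^{k+1}\le\mathbb E\Psi^k-t\,\mathbb E\|M^k\|_\star-\frac\gamma4\mathbb E\nu_k^2+\frac{7\varepsilon^2}L.$$
Since $\Psi^0\le\Delta=K\varepsilon^2/L$, summation yields
$$\operatorname{avg}\mathbb E\|M^k\|_\star\le8\varepsilon,\qquad\operatorname{avg}\mathbb E\nu_k^2\le576\,\varepsilon^2.\tag{14}$$

**Step II: The averaged gradient is small.** Let $N^0=0$ and $N^{k+1}=(1-\beta)N^k+\beta\zeta^k$. By (B3) and (13),
$$\mathbb E\Phi_\varepsilon(N^{k+1})\le(1-\beta)\mathbb E\Phi_\varepsilon(N^k)+\beta\varepsilon+\frac{\beta(\mathbb E\nu_k^2+\delta^2)}{288\,\varepsilon}.$$
Sum this inequality, and use (14) and the minimality of $\Phi_\varepsilon(0)$. The result is $\operatorname{avg}\mathbb E\|N^k\|_\star\le4\varepsilon$.

Let $\bar g^k=\beta\sum_{i<k}(1-\beta)^{k-1-i}g^i$. By (9), $\mathbb E\|M^k-N^k-\bar g^k\|_\star\le2\varepsilon$. Hence $\operatorname{avg}\mathbb E\|\bar g^k\|_\star\le14\varepsilon$.

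The weights defining $\widehat X$ are
$$p_i=\frac{\beta(1-\beta)^{\tau-1-i}}{1-(1-\beta)^\tau}.$$
The denominator is at least $1/2$ because $\tau\ge1/\beta$. As $\tau$ ranges over half of the indices,
$$\mathbb E\Big\|\sum_{i<\tau}p_ig^i\Big\|_\star\le56\,\varepsilon.\tag{15}$$

**Step III: The averaged points are close.** Put $s_l=\|X^{l+1}-X^l\|\le t+\gamma\nu_l$. By (14), $\operatorname{avg}\mathbb Es_k^2\le6\varepsilon^2/L^2$. Also,
$$\|X^i-X^k\|^2\le(k-i)\sum_{l=i}^{k-1}s_l^2.$$
For fixed $l$ and $m$, at most $m$ pairs satisfy $i\le l<k$ and $k-i=m$. Since $\sum_{m\ge1}\beta(1-\beta)^{m-1}m^2\le2/\beta^2$,
$$\mathbb E\sum_{i<\tau}p_i\|X^i-\widehat X\|^2\le4\,\mathbb E\sum_{i<\tau}p_i\|X^i-X^\tau\|^2\le\frac{32}{\beta^2}\operatorname{avg}\mathbb Es_k^2\le\frac{192\,\varepsilon^2}{L^2\beta^2}.$$
Expand each $g^i$ around $\widehat X$. The linear terms cancel in the weighted average, so Assumption 4 gives
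$$\Big\|\nabla f(\widehat X)-\sum_ip_ig^i\Big\|_\star\le\frac H2\sum_ip_i\|X^i-\widehat X\|^2.$$
With (15), we obtain $\mathbb E\|\nabla f(\widehat X)\|_\star\le56\varepsilon+96H\varepsilon^2/(L\beta)^2$. Substituting $\varepsilon$ and $\beta$ finishes the proof. ∎

## D Lower Bounds

### D.1 Rounds

**Lemma 4.** *Let $1\le K\le r^2/44$. Consider any randomized method that obtains $f$ and $\nabla f$ at $K$ adaptively chosen points. There is $f\in\mathcal F$ on which its expected error is at least*
$$\frac{cLR^2}{(K+K^2/r)\log^2(2r)}.$$

*Proof.* **Step I: The hard functions.** Put $h=44K$, $q=\ln h$ and $\mu=1/(7h)$. For $i\le h$, draw independent pairs $(s_i,j_i)$ uniformly from $\{\pm1\}\times\{1,\dots,h\}$. On $\mathbb R^h$, define
$$\varphi(x)=\max\Big\{0,\ \max_i\big(s_ix_i+1+j_i/h\big)\Big\},\qquad F(x)=\min_v\Big\{\varphi(x+v)+\frac{\|v\|_q^2}{2\mu}\Big\}.$$
The function $F$ is convex and nonnegative, with $\varphi-\mu/2\le F\le\varphi$ and $F(-2s)=0$.

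The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth for $\|\cdot\|_q$, and infimal convolution with a convex function preserves smoothness. Since $\|\cdot\|_q\le e\|\cdot\|_\infty$, the function $F$ is $L_F$-smooth for $\|\cdot\|_\infty$, with $L_F=7e^2qh$.

Every minimizing $v$ satisfies $\|v\|_\infty\le2\mu$, by comparison with $v=0$. Within distance $\mu$ of $x$, the function $F$ therefore depends only on $\varphi$ within distance $3\mu$ of $x$. In particular, $F(x)$ and $\nabla F(x)$ are determined by those pieces $s_ix_i+1+j_i/h$ that are within $6\mu$ of the largest one.

**Step II: Few pairs are discovered.** Fix the method's random seed. A *test* $(i,s,j)$ asks whether $(s_i,j_i)=(s,j)$. To answer a query $x$, go through all triples in decreasing order of the level $sx_i+1+j/h$. Test each triple whose answer is not already known. Stop when the level falls more than $6\mu$ below that of the first true triple. By Step I, this determines the answer to the query.

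Call a coordinate *fresh* while its pair has not been found and it has had fewer than $h/2$ tests. Given the history, an unfound pair is uniform on its untested values. A test on a fresh coordinate therefore succeeds with probability between $1/(2h)$ and $2/(3h)$.

In one query, the expected number of fresh tests up to and including the first true triple is at most $2h$. At most $2h$ tests follow it, because $6\mu<1/h$. The total number $N$ of fresh tests thus satisfies $\mathbb EN\le4hK$.

A coordinate stops being fresh after one successful fresh test or $h/2$ failed ones. The expected number of such coordinates is at most
$$\Big(\frac2{3h}+\frac2h\Big)\mathbb EN\le11K=\frac h4.$$
With probability at least $3/4$, some coordinate is still fresh at the end. Let $i$ be the first one. Given the history, each value of $s_i$ has probability at least $1/4$, while the output $\hat x$ is fixed. Hence, with probability at least $3/16$, some $i$ has $s_i\hat x_i\ge0$. In that case $F(\hat x)\ge1/2$.

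**Step III: Embedding into matrices.** Select $h$ entries of an $r\times r$ submatrix by filling cyclic diagonals in order. Each row and column contains at most $p=\lceil h/r\rceil$ of them. Let $E_i$ be the corresponding matrix units, and let $x(X)=(\langle E_i,X\rangle)_{i\le h}$. Then $\|x(X)\|_\infty\le\|X\|$.

Put $\xi=\sqrt{2p\ln(32r)}$ and $a=R/(2\xi)$, and define
$$f(X)=\frac{La^2}{L_F}F\big(x(X)/a\big).$$
This function is convex and $L$-smooth in the spectral norm, and it is minimized at $-2a\sum_is_iE_i$. By Fact 4, $\|\sum_is_iE_i\|\le\xi$ with probability at least $15/16$, and then $f\in\mathcal F$.

With probability at least $1/8$, we therefore have both $f\in\mathcal F$ and an error of at least $La^2/(2L_F)$. Averaging over the seed, some fixed $f\in\mathcal F$ has expected error at least
$$\frac{La^2}{16L_F}\ge\frac{cLR^2}{ph\log^2(2r)}.$$
Finally, $ph\le h+h^2/r$. ∎

### D.2 Proof of Theorem 8

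**Upper bound.** Use the Gaussian compressor with exact gradients, querying $S$ and $S'$ in two successive rounds. Then $\omega\le Cd/b$. Choose $\delta$ small enough that its contribution to the error is at most $\varepsilon/3$. Theorem 5 gives $O(T+\omega\sqrt T)$ rounds. Theorem 6, with $q=2$ and $\Lambda=2r$, gives $O(\sqrt{rT}+\omega\sqrt T)$ rounds.

**First term of the lower bound.** Suppose that $K$ rounds suffice. We have $K\ge1$, since no output works for both functions $\frac L2(X_{11}\pm R)^2$ when $T>2$. If $K\le r^2/44$, Lemma 4 gives $K\ge c\min\{T,\sqrt{rT}\}/\log^2(2r)$. Otherwise, $K>r^2/44\ge\sqrt{rT}/44$.

**Second term of the lower bound.** Let $g$ be convex and $(L/r)$-smooth in the Euclidean norm, with a minimizer of Euclidean norm at most $R_2=R\sqrt r/12$. Let $O$ be a uniformly random orthogonal map of $\mathcal S$. Then $f=g\circ O$ is $L$-smooth in the spectral norm.

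A uniformly random Euclidean unit vector has expected spectral norm $\ell/\mathbb E\|\Gamma\|_2\le3/\sqrt r$. By Markov's inequality, $f\in\mathcal F$ with probability at least $3/4$.

Run the protocol on $f$. By smoothness, a finite difference of two values of $g$ answers any measurement within its tolerance. The output has error at most $3\varepsilon$ with probability at least $\frac34\cdot\frac23=\frac12$.

Repeat this $\lceil\log_2T\rceil$ times independently, and return the best of the outputs and the origin. The result has error at most $3\varepsilon$ with probability at least $1-1/T$. Its error never exceeds $LR^2$, so its expected error is at most $4\varepsilon$. The procedure uses $O(Kb\log T)$ values of $g$.

Since $(L/r)R_2^2/(4\varepsilon)=T/576$ and $T\le r^3\le d^2$, Fact 5 gives $Kb\log T\ge cd\sqrt T$. As $\log T\le3\log r$, this completes the proof. ∎

## E Useful Facts

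**Fact 1** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). For every norm on $\mathbb R^d$, there is an invertible linear map $\mathcal A$ such that $\mathbb E\|\mathcal A\Gamma\|\cdot\mathbb E\|\mathcal A^{-\top}\Gamma\|_\star\le Cd\log(2d)$.

**Fact 2** (Gordon, 1988, with Gaussian concentration). Let $\mathcal T$ be a nonempty closed subset of the Euclidean unit sphere, and let $S$ be a standard Gaussian map into $\mathbb R^b$. With probability at least $1-e^{-t^2/2}$,
$$\min_{v\in\mathcal T}\|Sv\|_2\ge\sqrt{2b/\pi}-\mathbb E\sup_{v\in\mathcal T}\langle v,\Gamma\rangle-t.$$

**Fact 3** (Halko et al., 2011, proof of Theorem 10.5). Let $\Omega$ be standard Gaussian with $2j\le r$ columns, where $j\ge2$. Let $\Pi$ project onto the range of $G\Omega$. Then
$$\mathbb E\|(\mathrm{Id}-\Pi)G\|_2^2\le\Big(1+\frac j{j-1}\Big)\sum_{i>j}\sigma_i(G)^2\le3\sum_{i>j}\sigma_i(G)^2.$$

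**Fact 4** (Tropp, 2012). Let $E_i$ be $r\times r$ matrices with $\|\sum_iE_iE_i^\top\|\le p$ and $\|\sum_iE_i^\top E_i\|\le p$. For independent uniform signs $s_i$,
$$\mathbb P\Big(\Big\|\sum_is_iE_i\Big\|\ge\xi\Big)\le2re^{-\xi^2/(2p)}.$$

**Fact 5** (Dorn et al., 2026; in the form stated by Gasnikov et al., 2026, eq. (15.5)). Consider convex functions on $\mathbb R^d$ that are $L$-smooth in the Euclidean norm and have a minimizer in the Euclidean ball of radius $R$. Let $LR^2/\varepsilon\ge C$. Any possibly randomized method that reaches accuracy $\varepsilon$ on this class using only exact function values needs at least $c\,d\min\{d,\sqrt{LR^2/\varepsilon}\}$ values.
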